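# A Short Proof of the Global Convergence Rate of Constrained Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wang and Boyle on ConsDRED, a constrained distributional Reinforcement Learning (RL) method, gives an $O(1/\sqrt T)$ optimality gap and constraint violation with a fixed number of Temporal Difference (TD) steps per iteration. Their argument linearizes a neural critic, and it discards an error term that does not decay with $T$. We derive both bounds, with the same parameter choices and explicit constants, from a one-line recursion for the Bellman residual. The critic is never compared with a fixed point, and no convergence theorem is imported. The printed statement is false when read literally, so we specify the iteration and the hypotheses under which we prove it. In particular, the networks must reproduce the prescribed updates of their outputs. We also treat sampled transitions and give counterexamples to three stronger readings.

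## I. Introduction

A primal method for constrained RL improves the reward when its estimated constraints hold, and repairs a violated constraint otherwise. ConsDRED [1] obtains these estimates from quantile critics, represented by networks of width $m$ and depth $H$. Its Global Convergence Rate theorem [1, Theorem 2] uses $K_{td}=(1-\gamma)^{-3/2}m^{H/2}$ TD steps per iteration, the policy step $l_Q=1/\sqrt T$, and the tolerance

$$\tau_c=\Theta\Big(\frac1{(1-\gamma)\sqrt T}\Big)+\Theta\Big(\frac1{(1-\gamma)Tm^{H/4}}\Big).$$

It asserts that, with probability at least $1-\delta$, the gap $\mathcal J_r(\pi^*)-\mathbb E[\bar{\mathcal J}_r(\pi)]$ and every violation $\mathbb E[\bar{\mathcal J}^i_g(\pi)]-b_i$ are at most

$$\Theta\Big(\frac1{(1-\gamma)\sqrt T}\Big)+\Theta\Big(\frac{\sqrt{\log(1/\delta)}}{(1-\gamma)Tm^{H/4}}\Big).\tag{1}$$

A bar denotes the critic's estimate.

The difficulty is that (1) tends to zero while $K_{td}$ stays fixed. An analysis that treats each policy evaluation separately pays the same error in every iteration. However, the critic is kept from one iteration to the next, and the policy moves by only $O(1/\sqrt T)$ in between. The initial error therefore has to be paid just once, which explains the factor $1/T$ in (1).

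This paper makes three contributions.

1) We prove (1), with probability one, when the TD targets use the Bellman operator itself, as in [1, Eq. (6)] (*Theorem 1*).
2) We deduce (1) for targets computed from a replay memory, unless $\delta$ is exponentially small in $K_{td}$ (*Corollary 1*).
3) We show that (1) fails for a fixed number of midpoint quantiles, for unrestricted $\delta$ under sampling, and for the average over all iterates (Section VI).

**Scope.** We obtain the full rate, but not the word-for-word statement of [1], which is false. Our formulation makes the following choices.

- *TD step.* The increment printed in [1, Eq. (6)] is a distance, hence nonnegative. A constraint critic started at $b_i+1$ would never decrease, contradicting (1). We use the signed displacement towards the target.
- *Policy step.* The listing in [1] takes deterministic-policy gradient steps, but its proof concerns a softmax policy whose logits move by $l_Q$ times an action-value estimate. We analyze the latter. As in [2], we repair one violated constraint at a time and average over the accepted iterates.
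- *Quantiles.* We require either enough quantiles or a projection that preserves the mean.
- *Networks.* As in [1, Eq. (6)], the recursion acts on the network outputs. We assume that the networks can follow it, and give a sufficient condition for every depth. The analysis is then essentially tabular, and it makes no claim about training by backpropagation.

## II. Motivation and Related Work

### A. Primal Methods for Constrained Problems

Switching between objective and constraint steps goes back to Polyak [3], and Lan and Zhou [4] developed a stochastic version. CRPO [2] brought the method to constrained RL. Its analysis, which bounds true rather than estimated values, first proves that every policy evaluation is accurate. In the tabular case this takes an inner loop that grows with $T$. It then distinguishes two cases according to the number of accepted iterates.

The argument of [1] follows the same plan of accurate evaluation, using network linearization and a random-feature estimate. It arrives at a term $C_6/((1-\gamma)m^{H/4})$ that is missing from the next line. Since this term does not decay with $T$, the argument does not give (1). A later version [5] adds representability assumptions and states an error of order $m^{-H/4}$. We know of no complete earlier proof of (1). Table I compares the approaches.

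**Table I. Treatment of the critic**

| Analysis | TD steps per iteration | Quantity controlled | Tool |
|---|---|---|---|
| CRPO, tabular [2] | Growing with $T$ | Distance to $Q^{\pi_t}$ | Finite-time theory of stochastic TD |
| ConsDRED [1] | Fixed | Distance to a distributional fixed point | Linearization, random features |
| This paper | Fixed | Bellman residual of the mean | A scalar recursion |

### B. Persistent Critics and Distributional Representation

*Persistent critics:* Propagating Bellman residuals is a technique of modified policy iteration [6], [7]. The closest work on our critic analysis is that of Liu, Li and Wei [8], who treat unconstrained policy mirror descent with a single TD step; see also [9], [10]. The constant-step proof in [8] uses monotonicity of the value estimates. Switching objectives destroys monotonicity, so we use the small size of the policy step instead. Replay is used to accelerate an unconstrained actor-critic method in [11].

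*Standard ingredients:* Lemma 1 is the extended form [12, Lemma 1], [8, Lemma 2.1] of the performance difference lemma [13]. Proposition 3 is the exponential-weights bound [14], applied state by state as in [15]. The quantile projection comes from [16], its bias is studied in [17], and a mean-preserving variant appears in [18]. We reprove what we use. Our contribution is to combine these ingredients so that the neural TD theorem of [1] is no longer needed.

## III. Problem Formulation

### A. Constrained Markov Decision Process

Let $S$ and $A$ be finite, with transition kernel $P$, initial distribution $\nu$ and discount $\gamma\in[0,1)$. Write $h_0=r$ for the reward and $h_i=g^i$, $1\le i\le p$, for the constraint costs. Define

$$\mathcal J_i(\pi)=\mathbb E_\pi\sum_{n\ge0}\gamma^nh_i(s_n,a_n,s_{n+1}).$$

We suppose that the problem

$$\max_\pi\ \mathcal J_0(\pi)\quad\text{s.t.}\quad\mathcal J_i(\pi)\le b_i,\quad i=1,\dots,p,$$

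over stationary randomized policies is feasible, and let $\pi^*$ be a solution. We use the notation

$$\begin{aligned}
d^\pi(s,a)&=(1-\gamma)\sum_{n\ge0}\gamma^n\Pr{}_\pi(s_n=s,\ a_n=a),\\
(\pi Q)(s)&=\sum_a\pi(a|s)Q(s,a),\\
(\mathcal T_i^\pi Q)(s,a)&=\mathbb E_{s'\sim P(\cdot|s,a)}\big[h_i(s,a,s')+\gamma(\pi Q)(s')\big].
\end{aligned}$$

The norm $\|\cdot\|$ is the maximum norm, and $\mathbb E_*$ is expectation over $(s,a)\sim d^{\pi^*}$.

### B. Distributional Representation

For each $i\in\{0,\dots,p\}$, a critic network outputs $N$ equally weighted atoms $q_1(s,a),\dots,q_N(s,a)$. Their mean is $Q=\frac1N\sum_jq_j$. An actor network outputs the logits of a softmax policy, initially $\pi_1$. The layers are $x^{(h)}=m^{-1/2}\mathrm{ReLU}(\theta^{(h)}x^{(h-1)})$, and the outputs are linear in $x^{(H)}$.

Two constants enter the bounds. Choose $B>0$ so that $|h_i|\le(1-\gamma)B$ and all initial atoms lie in $[-B,B]$. Choose

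$$D\ge\mathbb E_*\,\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi_1(\cdot|s)\big).$$

For a uniform $\pi_1$, zero initial atoms and $|h_i|\le1$, one can take $D=\log|A|$ and $B=1/(1-\gamma)$. The constants hidden in [1] contain the same divergence, and a squared bound on the network parameters where ours contain $B^2$.

*Assumption 1:* The networks produce the outputs prescribed by the updates (3) and (4) below.

*Proposition 1:* Assumption 1 can be met whenever the vectors $x^{(H)}(s,a)$ are linearly independent. Such networks exist for every $H$ and every $m\ge|S||A|$.

*Proof:* Under independence, any table of outputs is obtained by solving a linear system for the output weights. For existence, encode the pairs $(s,a)$ as distinct coordinate vectors of $\mathbb R^m$ and take $\theta^{(h)}=\sqrt m\,I$. ∎

## IV. The ConsDRED Iteration

Put

$$K=\lceil(1-\gamma)^{-3/2}m^{H/2}\rceil,\qquad\eta=l_Q=1/\sqrt T.$$

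The theorem in [1] does not specify the TD step size. We allow any $\alpha\in[m^{-H/4},1]$. Each iteration $t=1,\dots,T$ has three stages.

**Policy Evaluation:** Each critic $i$ takes $K$ steps, starting from its current atoms. In one step, for every $(s,a)$, let $F$ be the distribution function of

$$h_i(s,a,s')+\gamma q_U(s',a'),\tag{2}$$

where $s'\sim P(\cdot|s,a)$, $a'\sim\pi_t(\cdot|s')$, and $U$ is independent and uniform on $\{1,\dots,N\}$. Form targets $y_j(s,a)$ by one of two rules:

- *midpoint quantiles* (the projection $\Pi_{W_1}$ of [1]): $y_j=F^{-1}\big(\frac{2j-1}{2N}\big)$, with $N\ge\sqrt T/(1-\gamma)$;
- *cell averages*: $y_j=N\int_{(j-1)/N}^{j/N}F^{-1}$, with any $N\ge1$.

Then update all atoms simultaneously:

$$q_j\leftarrow q_j+\alpha(y_j-q_j).\tag{3}$$

Let $Q^i_t$ be the mean of critic $i$ after the $K$ steps.

**Constraint Estimation:** Set $\bar{\mathcal J}_{i,t}=\mathbb E_{s\sim\nu}(\pi_tQ_t^i)(s)$ for $0\le i\le p$. Call $t$ *accepted* if $\bar{\mathcal J}_{i,t}\le b_i+\tau_c$ for all $i\ge1$. Otherwise call it *rejected*, and choose an index $i_t$ for which the inequality fails.

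**Policy Improvement:** Let $G_t=Q^0_t$ if $t$ is accepted, and $G_t=-Q^{i_t}_t$ otherwise. Add $\eta G_t$ to the logits:

$$\pi_{t+1}(a|s)\propto\pi_t(a|s)\,e^{\eta G_t(s,a)}.\tag{4}$$

The output is $\pi_t$ for a uniformly chosen accepted $t$. We write $\mathbb E_{\rm out}$ for the expectation over this choice.

## V. Properties of ConsDRED

### A. Convergence Analysis

The quantity that we track is the Bellman residual

$$\Delta_t=\max_{0\le i\le p}\|\mathcal T_i^{\pi_t}Q^i_t-Q^i_t\|.$$

*Lemma 1:* For every policy $\pi$ and all $i,t$,

$$\Big|(1-\gamma)\big(\mathcal J_i(\pi)-\bar{\mathcal J}_{i,t}\big)-\mathbb E_{d^\pi}\big[Q^i_t-\pi_tQ^i_t\big]\Big|\le\Delta_t.$$

*Proof:* Let $V=\pi_tQ_t^i$. Along any trajectory, $\sum_n\gamma^n(\gamma V(s_{n+1})-V(s_n))=-V(s_0)$. Add the discounted sum of $h_i$ and take expectations under $\pi$:

$$(1-\gamma)\big(\mathcal J_i(\pi)-\bar{\mathcal J}_{i,t}\big)=\mathbb E_{d^\pi}\big[\mathcal T_i^{\pi_t}Q^i_t-V\big].$$

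Replacing $\mathcal T_i^{\pi_t}Q^i_t$ by $Q_t^i$ changes the right side by at most $\Delta_t$. ∎

Let $\varepsilon_t$ be the largest value of $\|\frac1N\sum_jy_j-\mathcal T_i^{\pi_t}Q\|$ over all critics and TD steps of iteration $t$, where $Q$ is the current mean. Put $\bar\varepsilon=\frac1T\sum_t\varepsilon_t$.

*Proposition 2 (Policy Evaluation):* All atoms stay in $[-B,B]$, and $\varepsilon_t\le(1-\gamma)B/\sqrt T$.

*Proof:* If the atoms lie in $[-B,B]$, then so do the variable (2), the targets, and the convex combinations (3). The mean of (2) is $\mathcal T_i^{\pi_t}Q=\int_0^1F^{-1}$, which cell averages reproduce exactly. For midpoints, let $\omega_j$ be the oscillation of the monotone function $F^{-1}$ on the $j$-th cell. The integrals of $F^{-1}-y_j$ over the two halves of that cell have opposite signs, and each has size at most $\omega_j/(2N)$. Since $\sum_j\omega_j\le2B$, the total error is at most $B/N$. ∎

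*Proposition 3 (Policy Improvement):* If $\|Q\|\le B$, then $\|\pi_{t+1}Q-\pi_tQ\|\le\eta B^2$. Moreover,

$$\frac1T\sum_{t=1}^T\mathbb E_*[G_t-\pi_tG_t]\le\frac{D+B^2/2}{\sqrt T}.\tag{5}$$

*Proof:* Fix $s$, and let $\mu_\lambda(a)\propto\pi_t(a|s)e^{\lambda G_t(s,a)}$. Then

$$\Big|\frac{d}{d\lambda}\mathbb E_{\mu_\lambda}Q\Big|=|\mathrm{Cov}_{\mu_\lambda}(Q,G_t)|\le B^2.$$

Integrating over $[0,\eta]$ gives the first claim. The logarithm of the normalizer in (4) equals $\int_0^\eta\mathbb E_{\mu_\lambda}G_t\,d\lambda$. By the same estimate with $Q=G_t$, it is at most $\eta\,\pi_tG_t+\eta^2B^2/2$. Hence

$$G_t-\pi_tG_t\le\frac1\eta\log\frac{\pi_{t+1}}{\pi_t}+\frac{\eta B^2}2.$$

Sum over $t$ and use $\mathbb E_*\log(\pi_{T+1}/\pi_1)\le\mathbb E_*\log(\pi^*/\pi_1)\le D$, which holds because relative entropy is nonnegative. ∎

*Proposition 4 (Residual of TD Learning):*

$$\frac1T\sum_{t=1}^T\Delta_t\le\frac1{m^{H/4}}\Big(\frac{2B}T+\frac{B^2}{\sqrt T}\Big)+\frac{2\bar\varepsilon}{1-\gamma}.\tag{6}$$

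*Proof:* The map $\mathcal T_i^{\pi_t}$ is affine with linear part $\gamma P_t$, where $P_t$ is a stochastic matrix on $S\times A$. Let $u=\mathcal T_i^{\pi_t}Q-Q$. One TD step adds $\alpha(u+e)$ to $Q$, where $\|e\|\le\varepsilon_t$. The new residual is therefore

$$\big((1-\alpha)I+\alpha\gamma P_t\big)u+\alpha(\gamma P_t-I)e.$$

Its norm is at most $(1-\beta)\|u\|+2\alpha\varepsilon_t$, where $\beta=\alpha(1-\gamma)$.

Iteration 1 starts with a residual of at most $\Delta_0:=2B$. By Proposition 3, iteration $t\ge2$ starts with a residual of at most $\Delta_{t-1}+\eta B^2$. With $\rho=(1-\beta)^K$, the $K$ steps thus give

$$\Delta_t\le\rho\,(\Delta_{t-1}+\eta B^2)+(1-\rho)\frac{2\varepsilon_t}{1-\gamma}.$$

Summing over $t$ and rearranging,

$$\sum_{t=1}^T\Delta_t\le\frac\rho{1-\rho}\big(2B+B^2\sqrt T\big)+\frac{2T\bar\varepsilon}{1-\gamma}.$$

Finally, $\rho\le e^{-\beta K}\le1/(1+\beta K)$ and $\beta K\ge m^{H/4}$, so $\rho/(1-\rho)\le m^{-H/4}$. ∎

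*Theorem 1 (Global Convergence Rate):* Under Assumption 1, run the iteration of Section IV with

$$\tau_c=\frac{D+2B^2+8B}{(1-\gamma)\sqrt T}+\frac{2B}{(1-\gamma)Tm^{H/4}}.\tag{7}$$

Then some iterate is accepted, and for all $i=1,\dots,p$,

$$\mathcal J_0(\pi^*)-\mathbb E_{\rm out}[\bar{\mathcal J}_{0,t}]\le\tau_c,\qquad\mathbb E_{\rm out}[\bar{\mathcal J}_{i,t}]-b_i\le\tau_c.$$

*Proof:* Define

$$z_t=\begin{cases}\mathcal J_0(\pi^*)-\bar{\mathcal J}_{0,t}&\text{if $t$ is accepted,}\\ \bar{\mathcal J}_{i_t,t}-\mathcal J_{i_t}(\pi^*)&\text{if $t$ is rejected.}\end{cases}$$

In both cases, Lemma 1 gives $(1-\gamma)z_t\le\mathbb E_*[G_t-\pi_tG_t]+\Delta_t$. Proposition 2 gives, with room to spare,

$$\bar\varepsilon\le4(1-\gamma)B/\sqrt T.\tag{8}$$

By (5), (6) and (8), the average of all the $z_t$ is at most $\tau_c$. Every rejected $t$ has $z_t>\tau_c$, because $\pi^*$ is feasible. So accepted indices exist, and the average of $z_t$ over them is at most $\tau_c$. This is the first inequality. The second holds by the definition of acceptance. ∎

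Theorem 1 implies (1) for every $\delta\in(0,1)$, since the second term of (7) is no larger than the first. The estimates are also close to the true values. Lemma 1 with $\pi=\pi_t$ gives $|\mathcal J_i(\pi_t)-\bar{\mathcal J}_{i,t}|\le\Delta_t/(1-\gamma)$, and by (6) this averages to at most $\tau_c$ over $t=1,\dots,T$.

### B. Guarantee under Sampled Transitions

Suppose now that $P$ is unknown but can be sampled at every pair $(s,a)$. Each iteration first adds $K$ independent transitions per pair to a replay memory. In (2), it then replaces $P$ by the empirical kernel $\hat P_t$ of the whole memory. Put $M=|S||A|2^{|S|}$.

*Corollary 1:* If $\log(M/\delta)\le(1-\gamma)^2K$, the conclusions of Theorem 1 hold for the sampled iteration with probability at least $1-\delta$.

*Proof:* The atoms still lie in $[-B,B]$, so only (8) needs to be checked. Let

$$\sigma_t=\max_{s,a}\|\hat P_t(\cdot|s,a)-P(\cdot|s,a)\|_1.$$

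Since $|h_i+\gamma\pi_tQ|\le B$, Proposition 2 applied to $\hat P_t$ gives $\varepsilon_t\le(1-\gamma)B/\sqrt T+B\sigma_t$.

Write the $\ell_1$ norm as a maximum over sign vectors, as in [19]. Then $\sigma_t$ is a maximum of $M$ centered averages, each of $tK$ independent $\pm1$ variables. Hoeffding's lemma [20] states that $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2/2}$ whenever $|Y|\le1$. Thus, for $\lambda>0$,

$$\mathbb Ee^{\lambda\sqrt{tK}\sigma_t}\le Me^{\lambda^2/2}.$$

Let $W=\sum_{t\le T}t^{-1/2}\le2\sqrt T$. The variable $X=\sqrt K\sum_t\sigma_t/W$ is a convex combination of the variables $\sqrt{tK}\sigma_t$, so convexity gives $\mathbb Ee^{\lambda X}\le Me^{\lambda^2/2}$. Take $\lambda=\sqrt{2\log(M/\delta)}$. By Markov's inequality, $X\le\lambda$ with probability at least $1-\delta$. On that event,

$$\frac1T\sum_t\sigma_t\le\sqrt{\frac{8\log(M/\delta)}{KT}}\le\frac{3(1-\gamma)}{\sqrt T},$$

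which proves (8). ∎

For smaller $\delta$, the same proof applies after adding $2B(1-\gamma)^{-2}\sqrt{8\log(M/\delta)/(KT)}$ to $\tau_c$. This term has $\sqrt T\,m^{H/4}$ in its denominator, where (1) has $Tm^{H/4}$.

## VI. Examples

The following examples show that three of our restrictions cannot simply be removed. In each, $B=1$ and $D\le\log2$, and $m$, $H$ and $\gamma$ are fixed.

**Number of Quantiles:** Take $S=\{0,1\}$, a single action, the trivial constraint $g^1=0$, $b_1=0$, and zero initial atoms. The next state is $1$ with probability $w$, whatever the current state. The reward is $(1-\gamma)s'$, so $\mathcal J_0(\pi^*)=w$. If $w=1/(4N)$, every midpoint quantile of (2) is zero, and the critic never moves. The gap is then $1/(4N)$ for all $T$. With midpoint quantiles, (1) therefore forces $N=\Omega(\sqrt T)$.

**Confidence Level:** Use the same model with $w=1/2$ and sampled transitions. With probability $2^{-2TK}$, every sampled next state is $0$. The critic then stays at zero, and the gap is $1/2$. For $\delta=2^{-2TK-1}$, however, the bound (1) is $O(1/\sqrt T)$. Under sampling, (1) thus cannot hold for all $T$ and $\delta$.

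**Choice of Average:** The proof in [1] averages over all iterates. Take one state, two actions, $\gamma=0$ and $\alpha=1$, so that the critics are exact. Let $0<\tau_c\le c/\sqrt T\le1/4$, and set

$$r=(1,0),\qquad g^1=(0,4\tau_c),\qquad b_1=0,\qquad\pi_1=(\tfrac12,\tfrac12).$$

The reward gap of $\pi_t$ is the probability of the second action, and $t$ is rejected exactly when this exceeds $1/4$. Each rejection lowers the log-odds of that action by at most $4c/T$. Acceptance requires them to fall from $0$ to $-\log3$. The gap averaged over all iterates is therefore at least $\frac14\min\{1,\frac{\log3}{4c}\}$, which does not tend to zero.

## VII. Conclusion

For the iteration of Section IV, the rate stated for ConsDRED follows from a telescoping identity, the exponential-weights bound, and a recursion for the Bellman residual. Keeping the critic between iterations removes the non-decaying error left by the original argument. Once the networks can follow their updates, the factor $m^{-H/4}$ comes from the number of TD steps and needs no approximation property of deep networks. Whether a comparable rate holds for narrow networks trained by backpropagation along a single trajectory is not settled here.
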